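# Online Algorithms for Multi-shop Switching with Rationed Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a skier who may switch among shops whose rents change from day to day. The switching fees form a metric, so the problem is a metrical task system. Each of $m$ machine learned (ML) predictors suggests a shop every day, but the skier may consult only one predictor every $\tau$ days. She competes with the best sequence of suggestions in hindsight, which may change predictors daily and use suggestions she never saw.

We prove that the optimal randomized competitive ratio against an oblivious adversary, in the worst case over finite metrics, is $\Theta(m^2+\tau m)$. Thus one query per day, or even one every $m$ days, gives the same order $\Theta(m^2)$ as seeing all the advice. The case $\tau=1$ answers a question left open by Antoniadis, Coester, Eliáš, Polak and Simon. For $m\ge2$, no deterministic algorithm with one query per day has a ratio bounded in terms of $m$ alone.

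## 1 Introduction

A customer choosing among providers can often draw on several ML models. No single model needs to be right all the time, and running a model costs money. Wang, Li and Wang [1] studied multiple predictions in multi-shop ski rental (MSSR) [2]. They closed with two directions: letting the skier switch shops, and accounting for the cost of predictions. We take up both and ask how much of the advice the skier needs to see.

**The multi-shop switching problem.** Rents change arbitrarily over time, and switching fees form an arbitrary finite metric. This is the metrical task system (MTS) model [3], which also contains caching and the $k$-server problem. Every day, each of $m$ predictors suggests a shop. The benchmark $\mathrm{DYN}$ is the least cost of a solution that uses a suggested shop on every day.

Antoniadis et al. [4] proved that the optimal ratio against $\mathrm{DYN}$ is $\Theta(m^2)$ when all suggestions are visible. With one query per day, their guarantees hold only for a benchmark that makes a limited number of switches. In a footnote, they withdraw an earlier claim that the unrestricted benchmark costs only a further factor $O(m)$, and they note that new ideas are needed. To our knowledge, no bound depending on $m$ alone was known.

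**Consistency and Robustness.** If on each day some predictor agrees with a fixed optimal solution, then $\mathrm{DYN}=\mathrm{OPT}$. A ratio against $\mathrm{DYN}$ is therefore a consistency guarantee that requires no individual predictor to be good. Robustness can be added without further queries.

**Main Results.** All results concern inputs fixed in advance and finite metric switching fees.

- We give a randomized algorithm that makes one query every $\tau$ days and has expected cost $O(m^2+\tau m)\cdot\mathrm{DYN}$. There is no additive term, and no dependence on the number of shops, the fees or the horizon (Section 4.2).
- In the worst case over metrics, this is optimal up to a constant for every $m$ and $\tau$, even if queries are timed adaptively. Randomization is necessary for $m\ge 2$ (Section 4.3).
- If a query costs $\pi$ and all rents are at least $1$, we obtain the ratio $O(m^2+\sqrt{\pi m})$ with query costs included. The square-root term is necessary (Section 4.3).

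Complete proofs are in the appendix.

**Related Work.** Multiple predictions were studied for ski rental in [7] and for covering problems in [8]. Closest to our work is [4], whose bounds rest on those of Bubeck, Coester and Rabani for layered graph traversal [5, 6]. Coşa and Eliáš [9] obtain regret bounds for MTS with one query per day, again without allowing unrestricted switches. Infrequent advice from a single source is studied in [10, 11, 12], and priced advice in [13]. Advice that is correct with small probability is studied for particular problems in [14].

We follow [5, 15, 16] in maintaining a regularized distribution on a tree. We also use farthest-first clustering [17] and the greedy ball selection familiar from density nets [18]. The main new ingredient is a way to discard stale advice by penalties whose size is independent of the votes that decide who is spared.

## 2 Preliminaries

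Let $(X,d)$ be a finite metric space of shops, with starting shop $s_0$. Day $t$ has a rent function $r_t:X\to[0,\infty]$, finite at some shop, and suggestions $\varphi_t^1,\dots,\varphi_t^m\in X$.

The skier sees $r_t$ and may query at most one predictor $i$, learning only $\varphi_t^i$. She then chooses $s_t$ and pays $d(s_{t-1},s_t)+r_t(s_t)$. The rents, the suggestions and the unknown horizon $T$ do not depend on her random choices.

Call a sequence $o$ *suggested* if $o_0=s_0$ and $o_t\in\{\varphi_t^1,\dots,\varphi_t^m\}$ for all $t\ge1$. Then $\mathrm{DYN}$ is the least cost of a suggested sequence. An algorithm has competitive ratio (CR) $\alpha$ if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{DYN}+O(1)$. It has *query period* $\tau$, a positive integer, if it makes at most $T/\tau+O(1)$ queries in expectation on every input.

Define the smoothed rent and the smoothed cost of a sequence by
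$$g_t(s)=\min_{y\in X}\{2d(s,y)+r_t(y)\},\qquad B(o)=\sum_t\big(d(o_{t-1},o_t)+g_t(o_t)\big).$$
The following standard reduction lets us work with these throughout.

**Lemma 1.** *The function $g_t$ is finite, $2$-Lipschitz and at most $r_t$. Any online sequence $\bar s$ starting at $s_0$ can be converted online into a solution of cost at most $B(\bar s)$.*

**Remark 1.** MSSR with finite symmetric switching fees is a special case. Add a point "owning" with rent zero, join it to each shop at that shop's buying price, and take shortest paths. The version of MSSR that forbids switching is not covered.

## 3 Online Algorithms on a Growing Tree

A *shop tree* is a rooted tree with edge lengths $w_e\ge0$ whose leaves are labelled by shops. The tree distance between distinct leaves must be positive and at least the fee between their labels.

We write $D(v)$ for the depth of $v$, and $\ell(a,v)=D(v)-D(a)$ when $a$ is an ancestor of $v$. Inside $d$ and $g_t$, a leaf stands for its label.

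A leaf $u$ *beats* a leaf $v$ if $\ell(a,v)>2\ell(a,u)$ at some common ancestor $a$, or equivalently at the lowest one. A leaf that is not beaten is *viable*.

For a probability distribution $x$ on the leaves, let $x_e$ be the mass below edge $e$. Fix $p\ge4$ and put
$$\delta=\frac1{2^p-1},\qquad \theta(x)=(1+x/\delta)^{1/p},\qquad f(x)=\int_0^x\theta .$$
On $[0,1]$ we have $1\le\theta\le2$, so $x\le f(x)\le2x$. Given a set of *active* leaves, let
$$\Phi=\min_x\sum_e w_ef(x_e),$$
where $x$ ranges over distributions on the active leaves.

The skier occupies a random leaf distributed as the minimizer. When the minimizer changes, she follows an optimal transport plan for $d$, using fresh randomness.

We use two basic operations.

- To *lengthen* a leaf is to increase the length of its edge. Several leaves are always lengthened one at a time.
- To *fork* a leaf $u$ toward a shop $y$ is to give it two children. One has edge length $0$ and inherits the name and label of $u$. The other has edge length $d(u,y)$ and label $y$. If $d(u,y)=0$, we do nothing.

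A fork changes neither $\Phi$ nor the distribution, since the edge of length zero is free.

**Lemma 2.** *The minimizer is unique, and a leaf beaten by an active leaf has no mass. Suppose that lengthening a leaf raises $\Phi$ by $\Delta\Phi$, and that a length $\Lambda$ is added while this leaf has positive mass. Then the expected switching cost is at most $4p^2(\Delta\Phi+\delta\Lambda)$.*

Since $\delta$ is exponentially small in $p$, an exponentially weak bound on the total of $\Lambda$ will suffice.

## 4 Online Algorithms with Queries to Multiple ML Algorithms

Set
$$k=2m,\qquad N=40k^2,\qquad \mu=\tau k,\qquad p=20k.$$
On every day divisible by $\tau$, we query an independent, uniformly random predictor. The answers are alternately called *leads* and *votes*. Time is divided into blocks of $2N\tau$ days, each containing $N$ leads and $N$ votes.

For the analysis, fix a suggested sequence $o$. Let $B_b$ be its smoothed cost in block $b$, with $B_0=0$, and let $q_b$ be its position just before block $b$. An answer on day $t$ is *correct* if it equals $o_t$, which has probability at least $1/m$.

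We may assume that the input consists of $n$ complete blocks. Otherwise, append days on which all rents are zero and all suggestions equal $o_T$.

### 4.1 A Simple Voting Rule

Around each vote of block $b$, take the smallest closed ball containing at least $40k$ votes, counted with multiplicity. Scan these balls in order of increasing radius. Keep a ball if it shares no vote with a ball already kept. Let $Y_b$ be the set of centers of the kept balls, and let $Y_0=\{s_0\}$.

**Lemma 3.** *We have $|Y_b|\le k$. With probability at least $1-e^{-10k}$, some point of $Y_b$ is within $3B_b$ of $q_{b+1}$.*

**Remark 2.** Passing these lists to the algorithm of [4] gives no bounded guarantee. The sequence $o$ may rest forever at a free shop that is missing from a positive fraction of the lists. Every path through the lists then has unbounded cost.

### 4.2 A Randomized Algorithm with Consistency and Robustness Guarantee

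The initial tree $\mathcal T_1$ is a single edge of length zero, leading to a leaf labelled $s_0$. Each tie is broken by a fixed rule that uses only the data defining that choice.

---

**Algorithm 1** (block $b$, starting from the tree $\mathcal T_b$)

1. **Open the block.**
   - For each $y\in Y_{b-1}$, let $z(y)$ be a leaf minimizing $D(v)+4d(v,y)$. These *protected* leaves form a set $Z$.
   - Choose a set $C$ of $k$ *centers* among the viable leaves by farthest-first traversal in tree distance. Take all viable leaves if there are at most $k$. Let $R$ be the largest tree distance from a viable leaf to $C$.
   - Make active exactly $Z$, $C$ and the leaves of positive mass. Each founds a *family*, which will also contain the leaves forked from its members. All members are active. The *excess* of a member is its current depth minus the depth of its founder in $\mathcal T_b$.

2. **Serve each day $t$.**
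   - If a lead $y$ arrives, then in each family fork toward $y$ a member $u$ minimizing $D(u)+d(u,y)$.
   - Lengthen every member $u$ by $g_t(u)/(2\mu)$.
   - Let $\bar s_t$ be the label of the skier's leaf, and serve the day as in Lemma 1.

3. **Close each family.** Let its founder $v$ have label $s$. Choose a member $u$ minimizing $D(u)+d(u,s)$, lengthen it by $d(u,s)$, and relabel it $s$. Lengthen each other member until $u$ beats it, and then delete it. Merge the remaining path into the edge of $v$, and let $G(v)$ be the resulting increase in the length of that edge.

4. **Apply penalties.** Put $\rho_b=\max\{R,\max_{c\in C}G(c)\}$. Reset the edge of every leaf $v$ to its length in $\mathcal T_b$ plus
$$E(v)=\begin{cases}\min\{G(v),6\rho_b\}&v\in Z,\\ G(v)+\rho_b&v\in C\setminus Z,\\ 6\rho_b&\text{otherwise.}\end{cases}$$

5. **Admit the list.** Activate all leaves, and fork $z(y)$ toward $y$ for each $y\in Y_{b-1}$. The result is $\mathcal T_{b+1}$.

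---

**Theorem 1.** *There is an absolute constant $K$ such that the following holds for every finite metric, all $m,\tau\ge1$, and every input fixed in advance. Algorithm 1 makes $\lfloor T/\tau\rfloor$ queries, and every suggested sequence $o$ satisfies*
$$\mathbb E[\mathrm{ALG}]\le K(m^2+\tau m)\,B(o).$$
*In particular, $\mathbb E[\mathrm{ALG}]\le K(m^2+\tau m)\,\mathrm{DYN}$.*

Let $D^*$ be the least leaf depth in the final tree $\mathcal T_{n+1}$. The proof has three parts.

**Lemma 4.** *For every outcome of the queries, the expectation of $B(\bar s)$ over the remaining randomness is at most*
$$(8p^2+2+4\mu)D^*+96p^2k(N+1)\,\delta\sum_b\rho_b .$$

**Lemma 5.** *For every outcome of the queries, $\sum_b\rho_b\le \frac1{12}e^{10k}D^*$.*

**Lemma 6.** *We have $\mathbb E[D^*]\le 40B(o)+6e^{-10k}\,\mathbb E\big[\sum_b\rho_b\big]$.*

*Proof sketch of Theorem 1:* A leaf loses its mass once its excess passes $6\rho_b$, which gives Lemma 4. At most $k$ leaves escape the penalty, so each penalty raises a second potential, which gives Lemma 5.

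For Lemma 6, a good list extends a cheap branch that tracks $o$. A bad list harms that branch by at most $6\rho_b$. The key point is that $\rho_b$ is independent of $Y_{b-1}$. Lemmas 5 and 6 give $\mathbb E[D^*]\le80B(o)$, and Lemma 4 finishes the proof.

For an offline optimal solution $o^*$, define the prediction error $\zeta=\sum_t\min_i d(\varphi_t^i,o_t^*)$.

**Corollary 1.** *Algorithm 1 has expected cost $O(m^2+\tau m)(\mathrm{OPT}+\zeta)$. If the metric admits a $\beta$-competitive algorithm without advice, then some algorithm with the same queries has this guarantee and is also $O(\beta)$-competitive against $\mathrm{OPT}$.*

**Remark 3.** The proof of Theorem 1 uses only that the answers are independent and that each is correct with probability at least $1/m$. It therefore also covers a single noisy predictor whose answers are drawn independently from distributions fixed in advance.

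### 4.3 Lower Bounds and Prediction Costs

We use one known lower bound. By [4, Theorem 1.3], which builds on [6], there are task systems on which every randomized algorithm has CR $\Omega(m^2)$ against $\mathrm{DYN}$, even if it sees all suggestions.

**Theorem 2.**

*(a) If $\tau m\ge2$, there is a finite metric on which every randomized algorithm with query period $\tau$ has CR at least $\lfloor\tau m/2\rfloor/4$.*

*(b) If $m\ge2$, then for every positive integer $P$ there is a finite metric on which every deterministic algorithm with at most one query per day has CR at least $P$.*

Together with Theorem 1, these bounds show that the optimal worst-case randomized ratio is $\Theta(m^2+\tau m)$.

**Corollary 2.** *Suppose all rents are at least $1$ and each query costs $\pi$. With query costs included, CR $O(m^2+\sqrt{\pi m})$ is achievable on every finite metric. If $\pi m\ge1$, some finite metric forces CR $\Omega(\sqrt{\pi m})$.*

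## 5 Conclusions

We determined, up to a constant factor, the worst-case tradeoff between queries and competitiveness when combining predictors under metric switching fees. Seeing a $1/m^2$ fraction of the suggestions preserves the optimal order of the ratio, and seeing an asymptotically smaller fraction does not.

Our constants are large, and we have not evaluated the algorithm empirically. It would be interesting to handle suggestions that react to earlier queries, since the independence used in Lemma 6 can then fail.

## Broader Impact

This work is theoretical. It suggests that a system relying on many predictive models may be able to evaluate them far less often. The guarantees concern expected cost and do not bound the cost of each individual run.

## A Proof of Lemma 1

The properties of $g_t$ follow from its definition. Let $s_t$ attain the minimum in $g_t(\bar s_t)$. Then
$$d(s_{t-1},s_t)\le d(s_{t-1},\bar s_{t-1})+d(\bar s_{t-1},\bar s_t)+d(\bar s_t,s_t).$$
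In the sum over $t$, each term $d(\bar s_t,s_t)$ occurs at most twice. Adding the rents gives at most $B(\bar s)$. ∎

## B Proof of Lemma 2

The difference of two distinct distributions is nonzero on every edge of some path between two leaves. That path has positive length, and $f''$ is bounded below by a positive constant. The objective is therefore strongly convex, uniformly as edges grow. Hence the minimizer is unique and is a Lipschitz function of the length being increased.

Write $\theta_e=\theta(x_e)$. If $x_v>0$, $u$ is active and $a$ is a common ancestor of the two, then optimality gives
$$\sum_{e\in a\to v}w_e\theta_e\le\sum_{e\in a\to u}w_e\theta_e. \tag{1}$$
Since $1\le\theta\le2$, the leaf $u$ does not beat $v$.

Now lengthen a leaf $v$ at unit speed, and let a dot denote the derivative at an interior point of differentiability. The transport cost between two distributions is at most $\sum_ew_e|x_e-x'_e|$, and lengths only increase. So the switching cost is at most the integral of $\sum_ew_e|\dot x_e|$.

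If $x_v=0$, then $x$ remains optimal and $\dot x=0$. Assume $x_v>0$. Leaves of mass zero have derivative zero, so we restrict to the subtree spanned by the root and the support. We may assume that the support contains a second leaf, since otherwise $\dot x=0$.

By (1), the sum $\lambda_a=\sum_{e\in a\to u}w_e\theta_e$ is the same for all leaves $u$ below $a$ in this subtree. This remains true in a neighborhood of the current length. Define

- $V_a=\dot\lambda_a$ at internal nodes,
- $V_v=\theta(x_v)$,
- $V_u=0$ at the other leaves.

For an edge $e$ from $a$ down to $a'$, differentiation gives
$$V_a-V_{a'}=\gamma_e\dot x_e,\qquad\text{where }\ \gamma_e=w_e\theta'(x_e)=\frac{w_e\theta_e}{p(x_e+\delta)}. \tag{2}$$

*Signs.* Decompose $\dot x$ into paths from losing leaves to gaining leaves, each agreeing in sign with $\dot x$ on every edge. For such a path from $u$ to $u'$, (2) gives $V_u-V_{u'}=\sum\gamma_e|\dot x_e|>0$. Hence $u=v$. It follows that $\dot x_e\le0$ on the path from the root to $v$, and $\dot x_e\ge0$ elsewhere.

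Let that path have nodes $a_0,\dots,a_j=v$ and edges $e_1,\dots,e_j$. Put $V_i=V_{a_i}$ and $y_i=x_{e_i}+\delta$. Above the highest branching node we have $\dot x=0$, and from that node a path with $\dot x\ge0$ leads to a leaf other than $v$. Thus $V_0\ge0$.

*A bound on $V_i$.* Fix $1\le i\le j$. Summing over the edges below $a_i$, and decomposing $x$ and $\dot x$ by leaves, gives
$$\sum x_e\gamma_e\dot x_e=x_{e_i}V_i-x_vV_j,\qquad
\sum(x_e+\delta)\gamma_e\dot x_e=\frac{\lambda_{a_i}\dot x_{e_i}}p\le0 .$$
The signs also give $-\sum\gamma_e\dot x_e\le V_j-V_i$. Therefore $x_{e_i}V_i-x_vV_j\le\delta(V_j-V_i)$, that is,
$$y_iV_i\le(x_v+\delta)V_j\le2(x_v+\delta). \tag{3}$$

*The movement.* Since $\sum_ew_e\theta_e\dot x_e=\lambda_{a_0}\sum_u\dot x_u=0$, the positive and negative terms of this sum balance. By (2),
$$\sum_ew_e|\dot x_e|\le\sum_ew_e\theta_e|\dot x_e|=2p\sum_{i=1}^jy_i(V_i-V_{i-1}).$$
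The $y_i$ are nonincreasing and $y_1/y_j\le2^p$. Summation by parts, together with $V_0\ge0$ and (3), bounds the last sum by
$$y_jV_j+\sum_{i<j}(y_i-y_{i+1})V_i
\le2(x_v+\delta)\Big(1+\sum_{i<j}\frac{y_i-y_{i+1}}{y_i}\Big)
\le2(x_v+\delta)(1+p\ln2).$$
As $1+p\ln2\le p$, the movement rate is at most $4p^2(x_v+\delta)$. Finally, $\dot\Phi=f(x_v)\ge x_v$. Integrating over the range where $x_v>0$ proves the lemma. ∎

## C Proof of Lemma 3

The kept balls contain disjoint sets of at least $40k$ votes each, so there are at most $N/(40k)=k$ of them.

The expected number of correct votes is at least $N/m=80k$. By the Chernoff bound, there are at least $40k$ correct votes except with probability $e^{-80k/8}=e^{-10k}$.

Correct votes lie within $B_b$ of each other and of $q_{b+1}$. When there are at least $40k$ of them, the ball of a correct vote has radius at most $B_b$. This ball is either kept or meets a kept ball of no larger radius. The center of that kept ball is within $3B_b$ of $q_{b+1}$. ∎

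## D Proof of Lemma 4

Fix a block and write $\rho=\rho_b$.

**Claim.** *For each leaf $v\notin C$ of $\mathcal T_b$, there are a center $c$ and a common ancestor $a$ of $v$ and $c$ such that, in $\mathcal T_b$,*
$$\ell(a,v)+2R>2\ell(a,c). \tag{4}$$

*Case 1: $v$ is viable.* Take a center $c$ within $R$ of $v$, and let $a$ be their lowest common ancestor. Then $\ell(a,c)\le R$. Also $\ell(a,v)>0$, since otherwise $v$ would beat $c$. This gives (4).

*Case 2: $v$ is not viable.* Let $a$ be the highest ancestor at which $v$ is beaten, and let $u$ be a shallowest leaf below $a$. Then $\ell(a,v)>2\ell(a,u)$.

The leaf $u$ is viable. It is not beaten at or below $a$, because it is shallowest there. It is not beaten above $a$, because $v$ is not and $D(u)\le D(v)$.

Take a center $c$ within $R$ of $u$. If $c$ is below $a$, then $\ell(a,c)\le\ell(a,u)+R$, which gives (4). Otherwise, the lowest common ancestor $a'$ of $c$ and $u$ is above $a$. Then $\ell(a',c)\le R$ and $\ell(a',v)>0$, so (4) holds at $a'$. This proves the claim.

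The least excess in the family of a center $c$ never decreases during the block, and it ends at $E(c)\le2\rho$. So this family always contains an active member of excess at most $2\rho$. Two consequences follow.

- By (4) and $R\le\rho$, any leaf descending from some $v\notin C$ and having excess at least $6\rho$ is beaten by an active leaf.
- In the family of a center, any member of excess greater than $4\rho$ is beaten by another member.

By Lemma 2, such leaves have no mass.

Step 4 shortens only leaves outside $C$, and only down to excess $6\rho$. These leaves have no mass throughout the shortening, so it changes neither the distribution nor $\Phi$.

After Step 4, every leaf outside $Z\cup C$ has excess $6\rho$. Hence activating all leaves also changes nothing, and the block ends with its mass on at most $2k$ leaves. Consequently, every block has at most $4k$ families.

Each family has at most $N+1$ members over the block. Each member is lengthened by at most $6\rho$ while it has mass. So the values $\Lambda$ of Lemma 2 sum to at most $24k(N+1)\rho$ in this block.

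The remaining operations are forks, relabellings, merging of paths, and deletion or deactivation of massless leaves. All of them preserve $\Phi$. Thus $\Phi$ changes only by lengthening, starts at $0$, and ends at most $2D^*$.

Suppose leaves $u$ are lengthened by amounts $\Delta_u$, and let $x$ be the new minimizer. Evaluating $x$ on the old tree shows that
$$\sum_u x_u\Delta_u\le\sum_u f(x_u)\Delta_u\le\Delta\Phi .$$
Hence the smoothed rents total at most $2\mu\cdot2D^*$, and the relabellings in Step 3 cost at most $2D^*$. By Lemma 2, all other switching costs total at most
$$4p^2\Big(2D^*+24k(N+1)\,\delta\sum_b\rho_b\Big).$$
Adding the three bounds proves the lemma. ∎

## E Proof of Lemma 5

**The function $G$.** An *excursion* from a shop $s$ starts the block at $s$, may jump to each lead when it arrives, and returns to $s$ at the end. It pays for the distance it travels, and on each day $t$ it pays $g_t/(2\mu)$ at its current position.

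By induction over Step 2, each member of a family corresponds to a partial excursion whose cost is the member's excess. Conversely, for each partial excursion there is a member at the same shop whose excess is at most its cost. Hence $G(v)$ is the least cost of an excursion from the label of $v$.

Changing the starting shop affects only the first jump, the return, and the days before the first jump. Since $g_t$ is $2$-Lipschitz, $G$ is $\kappa$-Lipschitz, where
$$\kappa=2+\frac{2N\tau}{\mu}=80k+2.$$

**A second potential.** Put $\varepsilon=6^{-k}/2$, and define
$$\Psi(\mathcal T)=\min_\xi\sum_ew_e\big(\varepsilon\xi_e+\xi_e^2/2\big),$$
where $\xi$ ranges over distributions on all leaves. This potential is nondecreasing in the edge lengths, is unchanged by forks, and is at most the least leaf depth. We show that
$$\Psi(\mathcal T_{b+1})-\Psi(\mathcal T_b)\ge\varepsilon^2\sigma,\qquad\text{where }\sigma=\frac{\rho_b}{2\kappa}. \tag{5}$$

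We may assume $\rho_b>0$. Let $Z_0=\{v:E(v)<\sigma\}$. Every unprotected leaf has $E(v)\ge\rho_b$, so $Z_0\subseteq Z$ and $|Z_0|\le k$.

We first find a viable leaf $v_0$ of $\mathcal T_b$ at tree distance at least $\sigma$ from every leaf of $Z_0$.

*Case 1: $\rho_b=R$.* The centers and a farthest viable leaf are $k+1$ viable leaves at pairwise distance at least $R$. Each protected leaf is at distance less than $R/2$ from at most one of them. So one of them is at distance at least $R/2\ge\sigma$ from all of $Z$.

*Case 2: $\rho_b=G(c)$ for a center $c$.* Every protected leaf $z$ within $\sigma$ of $c$ has $G(z)\ge\rho_b-\kappa\sigma=\rho_b/2$. So $z\notin Z_0$, and we take $v_0=c$.

Let $\mathcal T'$ be $\mathcal T_b$ with every leaf outside $Z_0$ lengthened by $\sigma$. Let $\xi$ attain $\Psi(\mathcal T')$, and let $\omega$ be its mass outside $Z_0$. Then
$$\Psi(\mathcal T_{b+1})\ge\Psi(\mathcal T')\ge\Psi(\mathcal T_b)+\varepsilon\omega\sigma .$$
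It remains to prove $\omega\ge\varepsilon$.

For $z\in Z_0$, let $a$ be the lowest common ancestor of $z$ and $v_0$. In $\mathcal T_b$, viability of $v_0$ gives $\ell(a,v_0)\le2\ell(a,z)$, and hence $\sigma\le3\ell(a,z)$. So in $\mathcal T'$,
$$\ell(a,v_0)\le5\ell(a,z)\qquad\text{and}\qquad\ell(a,z)>0. \tag{6}$$

List the distinct ancestors arising in this way as $a_1,\dots,a_j$, from $v_0$ upward. Let $n_i$ be the number of leaves of $Z_0$ belonging to $a_i$. Let $M_i$ be $\varepsilon+\omega$ plus the mass of the leaves of $Z_0$ belonging to $a_1,\dots,a_i$.

Every edge from $a_i$ down to $v_0$ has $\varepsilon+\xi_e\le M_{i-1}$. If $z$ belongs to $a_i$ and $\xi_z>0$, then optimality of $\xi$ and (6) give
$$(\varepsilon+\xi_z)\,\ell(a_i,z)\le M_{i-1}\,\ell(a_i,v_0)\le5M_{i-1}\,\ell(a_i,z).$$
Thus $\xi_z\le5M_{i-1}$, and
$$M_i\le(1+5n_i)M_{i-1}\le6^{n_i}M_{i-1}.$$
Since $M_j=1+\varepsilon$ and $\sum_i n_i\le k$, we get $\varepsilon+\omega=M_0\ge6^{-k}=2\varepsilon$. This proves (5).

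Summing (5) over the blocks gives $\sum_b\rho_b\le8\kappa\,36^kD^*$. For $k\ge2$ we have $96\kappa\le600^k$, and $600\cdot36<e^{10}$. The lemma follows. ∎

## F Proof of Lemma 6

**The cost of an excursion.** We first show that, for a fixed starting shop $s$, the expectation over the leads of block $b$ satisfies
$$\mathbb E[G(s)]\le3d(s,q_b)+3B_b. \tag{7}$$

Consider the excursion that jumps to every correct lead. Let $M$ be the distance travelled by $o$ in the block. The excursion travels at most $2d(s,q_b)+2M$.

On day $t$, its distance from $o_t$ is at most
$$d(s,q_b)\,\mathbf 1[\text{no correct lead so far}]+\sum_{t'\le t}d(o_{t'-1},o_{t'})\,\mathbf 1[\text{no correct lead in }[t',t]],$$
where all days belong to the block. Leads arrive every $2\tau$ days, and each is independently correct with probability at least $1/m$. So each indicator equals one for at most $2\tau m=\mu$ days in expectation.

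Since $g_t$ is $2$-Lipschitz, the expected daily payments total at most
$$\frac1{2\mu}\sum_tg_t(o_t)+d(s,q_b)+M.$$
Adding the travel cost gives (7).

**Tracking the benchmark.** Define
$$h_b(y)=\min_v\{D(v)+4d(v,y)\},$$
with the minimum over the leaves of $\mathcal T_b$. This function is $4$-Lipschitz. Moreover $h_1(q_1)=0$ and $D^*\le h_{n+1}(q_{n+1})$.

Call block $b$ *good* if some $y\in Y_{b-1}$ satisfies $d(y,q_b)\le3B_{b-1}$. Block $1$ is good.

*Case 1: block $b$ is good.* Condition on all earlier answers, which fixes such a point $y$ and the leaf $z=z(y)$. The tree $\mathcal T_{b+1}$ has a leaf labelled $y$ of depth at most $D(z)+G(z)+d(z,y)$, where $D(z)$ is taken in $\mathcal T_b$. By (7), its expected depth is at most
$$D(z)+4d(z,y)+3d(y,q_b)+3B_b=h_b(y)+3d(y,q_b)+3B_b .$$
We also have $h_b(y)\le h_b(q_b)+4d(y,q_b)$ and $d(y,q_{b+1})\le d(y,q_b)+B_b$. So the conditional expectation of $h_{b+1}(q_{b+1})$ is at most
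$$h_b(q_b)+11d(y,q_b)+7B_b\le h_b(q_b)+33B_{b-1}+7B_b .$$

*Case 2: block $b$ is not good.* Every leaf of $\mathcal T_b$ survives with its label, and its depth increases by at most $6\rho_b$. Hence
$$h_{b+1}(q_{b+1})\le h_b(q_b)+4B_b+6\rho_b .$$

**Independence.** The tree $\mathcal T_b$ is determined by the leads of blocks up to $b-1$ and the votes of blocks up to $b-2$. The centers and $R$ depend only on $\mathcal T_b$. Each value $G(c)$ depends only on the label of $c$ and the leads of block $b$.

Therefore $\rho_b$ is independent of the votes of block $b-1$, which alone determine whether block $b$ is good. By Lemma 3,
$$\mathbb E\big[\rho_b\,\mathbf 1[b\text{ is not good}]\big]\le e^{-10k}\,\mathbb E[\rho_b].$$
Combining the two cases and summing over the blocks proves the lemma. ∎

## G Proofs of Theorem 1 and Corollary 1

There are finitely many outcomes of the queries, so $\mathbb E[D^*]$ is finite. Lemmas 5 and 6 give $\mathbb E[D^*]\le40B(o)+\mathbb E[D^*]/2$. Hence $\mathbb E[D^*]\le80B(o)$.

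For $k\ge2$ we have $2k(N+1)\le82k^3\le47^k$, and $47e^{10}<2^{20}-1$. Thus $2k(N+1)e^{10k}\delta\le1$. By Lemma 5, the second term in Lemma 4 is then at most $4p^2D^*$. Lemma 1 now gives
$$\mathbb E[\mathrm{ALG}]\le80\,(12p^2+2+4\mu)\,B(o).$$
Here $p=40m$ and $\mu=2\tau m$. Since $g_t\le r_t$, we have $\min_oB(o)\le\mathrm{DYN}$. This proves Theorem 1.

For Corollary 1, let $o_t$ be a suggestion nearest to $o_t^*$. The sequence $o$ travels at most $2\zeta$ farther than $o^*$, and $g_t(o_t)\le r_t(o_t^*)+2d(o_t,o_t^*)$. Hence $B(o)\le\mathrm{OPT}+4\zeta$.

Any two online MTS algorithms can be combined deterministically at a cost of at most $9$ times the smaller of their costs [19]. Apply this, for each outcome of the random choices, to Algorithm 1 and the $\beta$-competitive algorithm. No additional queries are needed. ∎

## H Proofs of Theorem 2 and Corollary 2

Let $X=\{0,1\}^P$, with all fees between distinct shops equal to $1$. The input consists of $n$ phases of $P$ days, each with a hidden string $o$.

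On day $i$ of a phase, the rent is $0$ at shops agreeing with $o$ in the first $i$ bits, and $1$ elsewhere. One predictor $J_t$ suggests $o$. All others suggest the first $i$ bits of $o$ followed by zeros. Staying at $o$ throughout each phase shows that $\mathrm{DYN}\le n$.

**Part (a).** Choose all strings and all indices $J_t$ independently and uniformly. Call a query a *hit* if it selects $J_t$. The choice of query on day $t$ is independent of $J_t$. So if a phase has $Q$ queries in expectation, it contains a hit with probability at most $Q/m$.

The event that there is no hit before day $i$ of the phase is independent of the $i$-th bit of $o$. On this event, so is the skier's position at the start of day $i$. With probability $1/2$ her position has the wrong $i$-th bit, and she then pays at least $1$ in fees or rent. Her expected cost in the phase is therefore at least
$$\frac P2\max\Big\{0,\,1-\frac Qm\Big\}. \tag{8}$$

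Take $P=\lfloor\tau m/2\rfloor$. Over all phases, the values $Q$ sum to at most $nP/\tau+O(1)\le nm/2+O(1)$. The expected total cost is thus at least $nP/4-O(1)$. Some fixed input attains this bound, and letting $n\to\infty$ proves (a).

**Part (b).** Simulate the deterministic algorithm. On day $i$, choose the $i$-th bit of $o$ to differ from that of its current position. Then choose $J_t$ to be a predictor that it does not query. Every answer depends only on bits already chosen, so this defines a fixed input. On that input the algorithm pays at least $P$ per phase.

**Corollary 2.** For the upper bound, note that $\mathrm{DYN}\ge T$. Theorem 1 therefore gives CR $O(m^2+\tau m+\pi/\tau)$ with query costs included. Take $\tau=\max\{1,\lceil\sqrt{\pi/m}\rceil\}$.

For the lower bound, use the random input of part (a) with $P=\lceil\sqrt{2\pi m}\rceil$. Multiply all fees and rents by $P$, and then add $1$ to every rent. Now $\mathrm{DYN}\le2Pn$. By (8), the expected cost of each phase is at least
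$$\frac{P^2}2\max\Big\{0,\,1-\frac Qm\Big\}+\pi Q\ \ge\ \pi m .$$
The CR is therefore at least $\pi m/(2P)=\Omega(\sqrt{\pi m})$. ∎
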